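# Exact Agnostic PAC Lower Bounds by Pairing Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kontorovich and Pinelis found the exact minimax expected excess risk (EER) for agnostic learning of all labelings of $d$ points from $m$ examples, and showed that a voting algorithm attains it. We give a short proof of their theorem. Each sample is paired with the one obtained by reversing its labels at a single point. For any algorithm that treats the two labels alike, this writes the EER as that of majority voting plus a sum of nonnegative terms. The argument treats all $d$ at once and needs no results from testing or decision theory. We also derive their asymptotic formula $c_\infty\sqrt{d/m}$, with $c_\infty=0.16997\dots$, directly from a normal limit, and bound the cost of arbitrary tie-breaking by $d/(2m+2)$.

## 1. Introduction

Let $\mathcal X$ be a finite set, $\mathcal Y:=\{-1,1\}$, and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ a hypothesis class of Vapnik–Chervonenkis (VC) dimension $d\ge1$. In the agnostic probably approximately correct (PAC) model, one observes a sample $Z$ of $m$ independent pairs drawn from an unknown distribution $D$ on $\mathcal X\times\mathcal Y$. The error and the excess risk of $h\in\mathcal H$ are

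$$
\operatorname{err}(h,D):=D\{(x,y):h(x)\ne y\},\qquad
\Delta(h,D):=\operatorname{err}(h,D)-\min_{h'\in\mathcal H}\operatorname{err}(h',D).
$$

A *randomized learning algorithm* is a measurable map $L:(\mathcal X\times\mathcal Y)^m\times[-1,1]\to\mathcal H$. Its *expected excess risk* (EER) is

$$
\mathfrak R(L,D):=\mathsf E\,\Delta\big(L(Z,U),D\big),
$$

where $U$ is uniform on $[-1,1]$ and independent of $Z$. Write $\mathcal L_{\rm rand}$ for the set of these algorithms, $\mathcal L$ for those that ignore $U$, and $\nu:=m/d$.

For large $\nu$, the minimax EER has long been known to be of order $1/\sqrt\nu$; see [1] for the history. The lower bounds of Devroye and Lugosi [5], Anthony and Bartlett [1] and Audibert [3] all average the risk over a hypercube of distributions, in the manner of Assouad [2].

Kontorovich and Pinelis [9] obtained the best possible lower bound. Their main result, Theorem 2.2 in the arXiv numbering used here, gives the minimax EER exactly for the class of all labelings of $d$ points. Their proof first finds a Bayes test for $d=1$ and shows that it equalizes the risk. For general $d$, it conditions on the number of visits to a point, on the times of those visits and on the rest of the sample. It then builds a one-point algorithm for each such condition and reassembles a fourfold sum.

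The asymptotic form of the bound [9, Theorem 2.4] takes further work. It rests on an integral formula for binomial tails, estimates of central binomial coefficients, a convex minorant, a log-convexity inequality and a Chernoff bound.

Here both theorems are proved in full without these steps. We know of no earlier simplification of either proof. The explicit finite-$\nu$ estimates and the tail bounds of [9] are separate results, which we do not reprove.

The ingredients are classical.

- Averaging a rule over a finite symmetry group is standard [6, Chapter 4]. It is remarked in [9], without details, that symmetrization combined with von Neumann's minimax theorem would give the first equality in (2.3) below. We need no minimax theorem.
- Comparing a profile of votes with its opposite is the idea behind the optimality theorem of Nitzan and Paroush [11]; see also [4, Lemma 2]. The term *neutral* comes from voting theory [10].
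- Gaussian estimates for hypercube lower bounds appear in [3]. Related results on treatment choice are due to Stoye [12] for finite samples and to Hirano and Porter [8] in the Gaussian limit.

Section 2 states the results and Section 3 proves them. Appendix A passes to arbitrary classes of VC dimension $d$.

## 2. Results: statements and discussion

Except in Appendix A, we take

$$
\mathcal X=[d]:=\{1,\dots,d\},\qquad \mathcal H=\mathcal Y^{[d]}.
$$

Our conventions are $0^0:=1$ and $\operatorname{sgn}0:=0$. Every distribution on $\mathcal X\times\mathcal Y$ has the form

$$
D_{p,\beta}\{(x,y)\}=p_x\,\frac{1+y\beta_x}{2}
$$

for a probability vector $p$ and some $\beta\in[-1,1]^d$.

For a sample $z=((x_1,y_1),\dots,(x_m,y_m))$, the *vote balance* at $x$ is

$$
v_x(z):=\sum_{i:\,x_i=x}y_i .
$$

A hypothesis $h$ makes $\frac12\big(m-\sum_x v_x(z)h(x)\big)$ mistakes on $z$. So the empirical risk minimizers are the algorithms that output $\operatorname{sgn}v_x(z)$ at every $x$ with $v_x(z)\ne0$. The one singled out in [9] is

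$$
L^*(z,u)(x):=
\begin{cases}
\operatorname{sgn}v_x(z)&\text{if }v_x(z)\ne0,\\
\text{the first label observed at }x&\text{if }v_x(z)=0\text{ and }x\text{ occurs in }z,\\
2\,\mathrm I\{u\ge0\}-1&\text{if }x\text{ does not occur in }z.
\end{cases}
\tag{2.1}
$$

Let $V_k^b$ be a sum of $k$ independent $\pm1$ variables with mean $b$. As in [9], put

$$
s_k(b):=\big|\mathsf P(V_k^b>0)-\mathsf P(V_k^{-b}>0)\big|,\qquad
\operatorname{bayes}(k,b):=\tfrac12\big(1-s_k(b)\big).
$$

For $Z$ drawn from $D_{p,\beta}$, let $V_x:=v_x(Z)$. Let $N_x$ count the occurrences of $x$ in $Z$, so that $N_x$ is binomial with parameters $m$ and $p_x$. Given $N_x=k$, the variable $V_x$ is distributed as $V_k^{\beta_x}$. Define

$$
F(p,\beta):=\sum_{x=1}^d p_x|\beta_x|\,\mathsf E\operatorname{bayes}(N_x,|\beta_x|),\qquad
B(m,d):=\sup_{p,\beta}F(p,\beta).
\tag{2.2}
$$

The main theorem reads as follows.

**Theorem 2.1** ([9, Theorem 2.2]). *For all integers $m\ge0$ and $d\ge1$,*

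$$
\inf_{L\in\mathcal L_{\rm rand}}\sup_D\mathfrak R(L,D)=\sup_D\mathfrak R(L^*,D)=B(m,d).
\tag{2.3}
$$

*Moreover, $\mathfrak R(L^*,D_{p,\beta})=F(p,\beta)$ for all $p$ and $\beta$. In particular, this risk does not depend on the signs of the $\beta_x$.*

**Remark 2.2.** The proof also shows that $L^*$ minimizes the average of the EER over all sign patterns of $\beta$; see (3.5). For uniform $p$ and constant $|\beta_x|$, this is [9, Theorem 2.6].

To describe the behavior for large $\nu$, let $\Phi$ be the standard normal distribution function and put

$$
\psi(t):=t\,\Phi(-t),\qquad c_\infty:=\max_{t\ge0}\psi(t)=0.16997\dots.
$$

Let $t_*$ be a point where the maximum is attained.

**Theorem 2.3** (cf. [9, Theorem 2.4]). *For each $m$ and $d$, let $L_{\rm ERM}\in\mathcal L$ be any empirical risk minimizer. Then*

$$
0\le\sup_D\mathfrak R(L_{\rm ERM},D)-B(m,d)
\le\frac12\sup_{p,\beta}\sum_{x=1}^d p_x|\beta_x|\,\mathsf P(V_x=0)
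\le\frac d{2(m+1)}.
\tag{2.4}
$$

*If $m$ and $d$ vary so that $\nu\to\infty$, then*

$$
\frac{c_\infty}{\sqrt\nu}\sim B(m,d)
\le\inf_{L\in\mathcal L}\sup_D\mathfrak R(L,D)
\le\sup_D\mathfrak R(L_{\rm ERM},D)\sim\frac{c_\infty}{\sqrt\nu}.
\tag{2.5}
$$

The last bound in (2.4) makes explicit the $O(1/\nu)$ term of [9].

## 3. Proofs

**Proof of Theorem 2.1.** Call $g=(g_1,\dots,g_d)$ a *rule* if each $g_x$ maps samples to $[-1,1]$. With $Z$ drawn from $D_{p,\beta}$, put

$$
R(g;p,\beta):=\frac12\sum_x p_x\big(|\beta_x|-\beta_x\,\mathsf E\,g_x(Z)\big).
\tag{3.1}
$$

Since $\operatorname{err}(h,D_{p,\beta})=\frac12\sum_xp_x(1-\beta_xh(x))$, the EER of an algorithm $L$ equals (3.1) for its rule $g_x(z):=\mathsf E\,L(z,U)(x)$.

For the majority rule $g_x=\operatorname{sgn}v_x$, expression (3.1) is $F(p,\beta)$. Indeed, $\mathsf P(V_k^b>0)$ is nondecreasing in $b$, so

$$
b\,\mathsf E\operatorname{sgn}V_k^b=b\big[\mathsf P(V_k^b>0)-\mathsf P(V_k^{-b}>0)\big]=|b|\,s_k(|b|).
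$$

*Pairing.* Let $z^x$ be the sample $z$ with all its labels at $x$ reversed. Call $g$ *neutral* if $g_x(z^x)=-g_x(z)$ for all $x$ and $z$. The majority rule is neutral.

Write $P(z):=\prod_i p_{x_i}(1+y_i\beta_{x_i})/2$ for the probability of $z$. Suppose that $v:=v_x(z)\ge0$ and that $j$ of the labels at $x$ are negative. Then

$$
w_x(z):=\beta_x\big(P(z)-P(z^x)\big)
=c\,(1-\beta_x^2)^j\,\beta_x\big[(1+\beta_x)^v-(1-\beta_x)^v\big]\ \ge\ 0,
\tag{3.2}
$$

where $c\ge0$ collects the remaining factors, which $P(z)$ and $P(z^x)$ share. Note that $w_x(z)=0$ if $v=0$.

If $g$ is neutral, the pair $\{z,z^x\}$ contributes $w_x(z)g_x(z)$ to $\beta_x\mathsf E\,g_x(Z)$. This also holds when $z=z^x$, since then $g_x(z)=0$. Thus ties contribute nothing, and

$$
\beta_x\,\mathsf E\,g_x(Z)=\sum_{z:\,v_x(z)>0}w_x(z)\,g_x(z).
\tag{3.3}
$$

Apply (3.3) to $g$ and to the majority rule, and subtract. For every neutral $g$ we get

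$$
R(g;p,\beta)=F(p,\beta)+\frac12\sum_xp_x\sum_{z:\,v_x(z)>0}w_x(z)\big(1-g_x(z)\big)\ \ge\ F(p,\beta).
\tag{3.4}
$$

The rule of $L^*$ is neutral: reversing the labels at $x$ changes its sign in the first two cases of (2.1), and its value is $0$ in the third. It equals $1$ when $v_x(z)>0$. Hence (3.4) gives $\mathfrak R(L^*,D_{p,\beta})=F(p,\beta)$.

*Averaging.* Now let $L$ be any algorithm, with rule $g$. For $\sigma\in\{-1,1\}^d$, let $\sigma z$ be the sample with each $y_i$ replaced by $\sigma_{x_i}y_i$, and let $\sigma\beta:=(\sigma_x\beta_x)_x$. Define

$$
\bar g_x(z):=2^{-d}\sum_\sigma\sigma_x\,g_x(\sigma z).
$$

The substitution $\sigma_x\mapsto-\sigma_x$ shows that the rule $\bar g$ is neutral. If $Z$ is drawn from $D_{p,\beta}$, then $\sigma Z$ is drawn from $D_{p,\sigma\beta}$. So (3.1) and (3.4) give

$$
\sup_D\mathfrak R(L,D)\ \ge\ 2^{-d}\sum_\sigma\mathfrak R(L,D_{p,\sigma\beta})
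=R(\bar g;p,\beta)\ \ge\ F(p,\beta)=\mathfrak R(L^*,D_{p,\beta}).
\tag{3.5}
$$

Taking the supremum over $p$ and $\beta$ proves (2.3). $\square$

For the asymptotics, we treat $V_x$ as a sum of $m$ independent terms with values in $\{-1,0,1\}$. The fluctuations of $N_x$ then need no separate analysis.

**Lemma 3.1.** *Let $q,b\in[0,1]$. Let $V$ be a sum of $m$ independent variables, each equal to $\pm1$ with probability $q(1\pm b)/2$ and to $0$ otherwise. Put*

$$
\lambda:=mq,\qquad t:=b\sqrt\lambda,\qquad r:=\mathsf P(V<0)+\tfrac12\mathsf P(V=0).
$$

*For every $\varepsilon>0$ there is a $K$, depending only on $\varepsilon$, such that $|tr-\psi(t)|\le\varepsilon$ whenever $\lambda\ge K$.*

**Proof.** By passing to subsequences, it suffices to show that $tr-\psi(t)\to0$ along any sequence of parameters with $\lambda\to\infty$ and $t\to t_0\in[0,\infty]$.

Suppose that $t_0=\infty$. The variable $V/\sqrt\lambda$ has mean $t$ and variance at most $1$. By Chebyshev's inequality, $tr\le1/t\to0$. Also $\psi(t)\to0$.

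Suppose that $t_0<\infty$. Since $m\ge\lambda\to\infty$, for each real $\theta$ we have

$$
\mathsf E\,e^{i\theta V/\sqrt\lambda}
=\Big(1+\frac{\lambda\big(\cos(\theta/\sqrt\lambda)-1\big)+it\sqrt\lambda\,\sin(\theta/\sqrt\lambda)}{m}\Big)^m
\longrightarrow e^{-\theta^2/2+it_0\theta}.
$$

Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution [7, Chapter XV]. So $V/\sqrt\lambda$ tends in distribution to $N(t_0,1)$, and $r\to\Phi(-t_0)$. $\square$

**Proof of Theorem 2.3.** The first inequality in (2.4) and both inequalities in (2.5) follow from (2.3) and $L_{\rm ERM}\in\mathcal L\subseteq\mathcal L_{\rm rand}$.

*Ties.* The rule of $L_{\rm ERM}$ satisfies $|g_x-\operatorname{sgn}v_x|\le\mathrm I\{v_x=0\}$. By (3.1), this gives the second inequality in (2.4).

For $k=2j$, the probability $\mathsf P(V_k^b=0)=\binom{2j}j4^{-j}(1-b^2)^j$ is nonincreasing in $|b|$. Therefore

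$$
|b|\,\mathsf P(V_k^b=0)\le\int_0^1\mathsf P(V_k^a=0)\,da
=\binom{2j}j\int_0^1s^j(1-s)^j\,ds=\frac1{k+1}.
$$

For odd $k$ the left side vanishes. Consequently,

$$
p_x|\beta_x|\,\mathsf P(V_x=0)\le\mathsf E\frac{p_x}{N_x+1}
=\frac1{m+1}\sum_{k=0}^m\binom{m+1}{k+1}p_x^{k+1}(1-p_x)^{m-k}\le\frac1{m+1}.
$$

Summing over $x$ completes the proof of (2.4).

*The limit.* By (2.4), it remains to prove that $\sqrt\nu\,B(m,d)\to c_\infty$. Since $F$ depends on $\beta$ only through the $|\beta_x|$, we may restrict to $\beta\in[0,1]^d$. Put $t_x:=\beta_x\sqrt{mp_x}$ and $r_x:=\mathsf P(V_x<0)+\frac12\mathsf P(V_x=0)$. Formula (3.1) for the majority rule gives

$$
F(p,\beta)=\sum_xp_x\beta_xr_x=\sum_x\sqrt{p_x/m}\;t_xr_x .
$$

We compare this, term by term, with

$$
G(p,\beta):=\sum_xp_x\beta_x\Phi(-t_x)=\sum_x\sqrt{p_x/m}\;\psi(t_x).
$$

Fix $\varepsilon>0$ and take $K$ from Lemma 3.1. If $mp_x\ge K$, the two terms indexed by $x$ differ by at most $\varepsilon\sqrt{p_x/m}$. Otherwise both lie in $[0,p_x]\subseteq[0,K/m]$. Since $\sum_x\sqrt{p_x}\le\sqrt d$,

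$$
|F(p,\beta)-G(p,\beta)|\le\frac\varepsilon{\sqrt\nu}+\frac K\nu
\qquad\text{and}\qquad
G(p,\beta)\le\frac{c_\infty}{\sqrt\nu}.
$$

Once $\nu\ge t_*^2$, the second bound is attained at $p_x\equiv1/d$ and $\beta_x\equiv t_*/\sqrt\nu$. For such $\nu$,

$$
\big|\sqrt\nu\,B(m,d)-c_\infty\big|\le\varepsilon+K/\sqrt\nu .
$$

Let $\nu\to\infty$ and then $\varepsilon\to0$. $\square$

## Appendix A. Arbitrary classes of VC dimension $d$

We recall the reduction of [9, Appendix B]. Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ shatter a set $S$ of $d$ points, and identify $S$ with $[d]$. If $D$ is supported on $S\times\mathcal Y$, then $\operatorname{err}(h,D)$ depends only on the restriction of $h$ to $S$. These restrictions make up all of $\mathcal Y^S$.

Hence an algorithm for $\mathcal H$, with its inputs and outputs restricted to $S$, is an algorithm for $\mathcal Y^{[d]}$ with the same EER at every such $D$. The minimax EER of $\mathcal H$ is therefore at least that of $\mathcal Y^{[d]}$, with or without randomization.

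The class $\mathcal Y^{[d]}$ itself has VC dimension $d$. So $B(m,d)$ is the least randomized minimax EER among all classes of VC dimension $d$. By (2.5), both it and its non-randomized counterpart are asymptotic to $c_\infty/\sqrt\nu$.
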